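# The Label Complexity of Multi-Group Active Learning under Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-group active learner seeks one classifier that is accurate on each of $G$ distributions, and it chooses which examples to label. Rittler and Chaudhuri, who introduced the problem, asked what can be gained from low-noise conditions such as Tsybakov noise on each group, and from group realizability. We determine the minimax label complexity in both cases, up to logarithmic factors.

Let the hypothesis class have VC-dimension $d$ and star number $s$. Suppose it contains a Bayes classifier shared by all groups, and that each group has label margin at least $\varphi(m)$ outside a set of mass $m$. For every function $\varphi$, the label complexity is
$$\sup_{\epsilon\le m\le 1/2}\ \min\left\{\frac{s}{\varphi(m)^2},\ \frac{(d+G)\,m}{\epsilon\,\varphi(m)},\ \frac{(d+G)\,m^2}{\epsilon^2}\right\},$$
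up to a constant rescaling of $\epsilon$. One algorithm attains this rate without knowing $\varphi$, and it approaches the Bayes error of every group. Under Tsybakov noise with exponent $\alpha$, the number of groups can enter with the fractional power $G^{1-\alpha}$, even for thresholds. Under constant bounded noise, $\tilde O((d+G)/\epsilon)$ labels suffice, whereas passive learners can need $dG/\epsilon$. For group realizable learning, we show that the optimal rate for randomized proper learners is $\min\{Gs,\ (d\sqrt G+G\sqrt d)/\epsilon,\ (d+G)/\epsilon^2\}$. Finally, if the groups have both constant noise and different Bayes classifiers, no fast rate is possible.

## 1 Introduction

A classifier that serves several subpopulations should be reliable on all of them, including those that are rare or whose labels are ambiguous. Multi-group learning models this requirement with distributions $D_1,\dots,D_G$ and asks for small error on the worst one. Rittler and Chaudhuri [1] initiated the study of how many label queries this takes.

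Their agnostic bound contains a term $G/\epsilon^2$, the cost of measuring the error on each group. Zhang and Zhou [2] improved it to $G\nu/\epsilon^2$, where $\nu$ is the optimal worst-group error, and showed that proper learners must pay this. When $\nu$ is constant, both bounds are no better than passive learning. For a single distribution, the usual way past such a barrier is a low-noise condition. Accordingly, [1] closes with two directions: Tsybakov noise on each group, and further work on the *group realizable* case, in which each group is labeled by its own hypothesis.

There is reason to doubt that low noise helps. Hanashiro, Shetty and Jaillet [3] consider groups that share a Bayes classifier and flip each label with probability $1/4$. They show that a passive learner must then either pay $G/\epsilon^2$ or learn the groups separately.

We show that label queries remove this obstruction, and we find the resulting rate for every margin condition (Theorems 1 and 2). The algorithm never estimates the error of a group. Instead it turns each noisy group into a noiseless distribution, on which error controls excess risk on the original group. The lower bound exhibits a cost with no single-distribution counterpart: a region can be almost pure noise for most groups and still matter to one unidentified group.

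We then drop the assumption of a shared Bayes classifier. Without noise, we obtain matching bounds for group realizable learning, and these show that learning every group to full accuracy can be polynomially wasteful (Theorem 3). With noise, fast rates are impossible (Theorem 4), although our algorithm retains an approximation guarantee (Theorem 5).

## 2 Related Work

### 2.1 Multi-Group Learning

Collaborative learning needs $\tilde\Theta((d+G)/\epsilon)$ samples in the realizable case [4, 5, 6] and $\tilde\Theta((d+G)/\epsilon^2)$ in the agnostic case [7, 8, 9]. Between these extremes, [3] studies bounded noise with a shared Bayes classifier, and [10] studies groups with different labeling functions. A separate literature takes groups to be overlapping subsets of one population, each with its own benchmark [11, 12]. In none of these works does the learner choose which points are labeled.

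For active learners, the best published agnostic bound we know is
$$\tilde O\big(\theta(d+G)(1+\nu^2/\epsilon^2)+G\nu/\epsilon^2\big),$$
where $\theta$ is the largest disagreement coefficient of a group [2]. That paper also obtains $\tilde O(\theta(d+G))$ labels when $\nu\le\epsilon/100$, and $\tilde O(s)$ labels when $\nu\le\epsilon/(100(d+G))$. For group realizable learning, [1] gives $\tilde O(Gd\theta)$, which is $\tilde O(Gd/\epsilon)$ in the worst case.

**Table 1.** Minimax label complexities obtained here, up to logarithmic factors, with $K=d+G$. The upper bounds hold for every class. Sections 5–7 state the scope of each lower bound.

| Assumption on the groups | Label complexity |
|---|---|
| Shared Bayes classifier, margin at least $\gamma$ | $\min\{s/\gamma^2,\ K/(\gamma\epsilon),\ K/\epsilon^2\}$ |
| Shared, Tsybakov, $s\le K$ | $\min\{s^\alpha K^{1-\alpha}/\epsilon^{2-2\alpha},\ s/\epsilon^{(2-2\alpha)/\alpha}\}$ |
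| Shared, Tsybakov, $s>K$, $\alpha\le 1/2$ | $K/\epsilon^{2-2\alpha}$ |
| Shared, Tsybakov, $s>K$, $\alpha>1/2$ | $\min\{s^{2\alpha-1}(K/\epsilon)^{2-2\alpha},\ K/\epsilon\}$ |
| Different Bayes classifiers, no noise | $\min\{Gs,\ K\sqrt{\min\{d,G\}}/\epsilon,\ K/\epsilon^2\}$ |
| Different Bayes classifiers, constant noise | $K/\epsilon^2$ |

### 2.2 Active Learning

The closest single-distribution work is that of Hanneke and Yang [13]. They introduced the star number and gave minimax bounds under Massart and Tsybakov noise [14, 15]. Setting $G=1$ in our results recovers their rates. Hanneke [16] has since found the optimal leading term in the agnostic case.

We borrow several tools. Denoising by repeated queries is due to Kääriäinen [17]. Truncating those queries on very noisy points, and simulating repetition by discretization, come from [13]. Our first phase is a multi-group form of disagreement-based querying [18], analyzed by a compression argument like those in [19, 20]. Our second phase is related to cost-proportionate rejection sampling [21], except that our weights are not observed. Section 6 combines the pseudo-labels of [1] with the game dynamics of [7] and a control variate.

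## 3 Preliminaries

### 3.1 Learning Problem

Each $D_g$ is a distribution on $\mathcal X\times\{\pm1\}$. It has marginal $P_g$, regression function $\mu_g(x)=\mathbb E_{D_g}[y\mid x]$ and *margin* $\gamma_g=|\mu_g|$. Write
$$L(h\mid g)=\mathbb P_{D_g}(h(x)\ne y),\qquad L^{\max}(h)=\max_g L(h\mid g),\qquad \nu=\inf_{h\in\mathcal H}L^{\max}(h).$$
For a randomized classifier, $L(h\mid g)$ also averages over its randomness. The amount by which $h$ exceeds the Bayes error of group $g$ is
$$\mathcal E_g(h)=\mathbb E_{P_g}\big[\gamma_g\,\mathbf 1\{h\mu_g<0\}\big].$$

The class $\mathcal H$ has VC-dimension $1\le d<\infty$. Its *star number* $s\in[d,\infty]$ is the supremum of all $n$ for which there are points $x_1,\dots,x_n$ and hypotheses $h_0,\dots,h_n\in\mathcal H$ such that, on these points, $h_i$ differs from $h_0$ exactly at $x_i$. For $V\subseteq\mathcal H$, let $\Delta(V)$ be the set of points on which two members of $V$ disagree.

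Throughout, $K=d+G$, and $\epsilon\le1/256$ unless stated otherwise. The notation $\tilde O$ hides factors polylogarithmic in $K$, $1/\epsilon$ and $1/\delta$. We make the usual measurability assumptions.

### 3.2 Active Learning Model

We use the model of [1]. The oracle $U_g(S)$ returns a free unlabeled draw from $P_g$ conditioned on $S$, and the marginals are treated as known. The oracle $O_g(x)$ returns an independent label with mean $\mu_g(x)$, at unit cost. Our algorithm calls $O_g$ repeatedly at the same point. Lemma 5 shows that Theorem 1 does not depend on this.

### 3.3 Low-Noise Conditions

The groups are *aligned* if some $f^*\in\mathcal H$ satisfies $f^*\mu_g\ge0$ for all $g$. Their marginals and noise patterns may differ arbitrarily. For aligned groups $\nu=L^{\max}(f^*)$, so
$$L^{\max}(h)\le\nu+\max_g\mathcal E_g(h).$$

A nondecreasing function $\varphi:(0,1/2]\to[0,1]$ is a *margin profile* of the groups if
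$$P_g\big(\gamma_g<\varphi(m)\big)\le m\qquad\text{for all } g \text{ and } m.$$
Massart noise is the profile $\varphi\equiv\gamma$. Tsybakov noise with exponent $\alpha\in(0,1)$ is the profile $\varphi(m)=c\,m^{(1-\alpha)/\alpha}$, for a constant $c\in(0,1]$. With the convention $1/0=\infty$, define
$$\Lambda_\varphi(\epsilon;d,s,G)=\sup_{\epsilon\le m\le 1/2}\ \min\left\{\frac{s}{\varphi(m)^2},\ \frac{(d+G)m}{\epsilon\varphi(m)},\ \frac{(d+G)m^2}{\epsilon^2}\right\}.\tag{1}$$
We write $\Lambda$ when the arguments are clear. Note that $1\le\Lambda\le K/(4\epsilon^2)$.

## 4 Challenges in Low-Noise Multi-Group Learning

### 4.1 Background on Collaborative Learning

Collaborative learners alternate between training on a mixture of the groups and testing which groups are still poorly served. We use the following result of Nguyen and Zakynthinou [5].

**Fact 1.** *Given a class $V$ of VC-dimension at most $d$ and at most $G$ distributions, there is an algorithm that draws $\tilde O(K/\epsilon)$ labeled examples and outputs a majority vote. With probability at least $1-\delta$, its error on every distribution is at most $3\,\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the optimal worst-case error in $V$.*

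This guarantee is useful only when $\mathrm{OPT}$ is small. With noisy labels, the testing step must distinguish noise from avoidable error, and this is the source of the passive lower bound in [3].

### 4.2 Denoising One Group Is Not Enough

Since aligned groups share their Bayes labels, one might hope to learn the label of a region from any group that gives it substantial mass. This would suggest a bound independent of $G$ whenever $s$ is small. The following example shows the difficulty.

**Example 1.** Let a point $x_0$ have mass $m$ in every group. In all groups but one, its margin is $m^{(1-\alpha)/\alpha}$, the least that Tsybakov noise allows. In one unknown group the margin is of order $\epsilon/m$, so that group needs $x_0$ to be labeled correctly.

The learner can denoise $x_0$ in an arbitrary group, at cost $m^{-2(1-\alpha)/\alpha}$. Alternatively it can search for the special group, at cost $Gm^2/\epsilon^2$. At $m=(\epsilon/\sqrt G)^\alpha$, both strategies cost $G^{1-\alpha}/\epsilon^{2-2\alpha}$.

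Theorem 2 turns this example into a lower bound against all strategies.

## 5 Learning with a Shared Bayes Classifier

### 5.1 A Noise-Adaptive Algorithm

Algorithm 1 has two phases. SHRINK certifies $\tilde O(s)$ labels, and reduces the disagreement region until its mass is comparable to that of the points too noisy to certify. Its cost is only logarithmic in $G$.

VOTE handles the remaining region. It draws a point and a random precision $u$, chosen with probability proportional to $u$, and spends up to about $1/u^2$ labels trying to certify the Bayes label. A point is then certified with probability roughly proportional to its margin, which is exactly its weight in $\mathcal E_g$. The certified examples form a noiseless distribution, to which Fact 1 applies. A point of margin $\gamma$ costs only $\tilde O(1/\gamma)$ labels on average.

Every division of work between the two phases gives an accurate classifier. So we can run all divisions in parallel and keep the first to finish.

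Call the numbers $1,\frac12,\frac14,\dots$ *dyadic*, and let $\ell=C\ln(K/(\epsilon\delta))$ for a large absolute constant $C$. Let $\star$ be a dummy point that every hypothesis labels $+1$.

> **Algorithm 1: Low-Noise Algorithm**
>
> **TEST$(g,x,u)$.** Query $O_g(x)$ up to $\lceil8\ell/u^2\rceil$ times. As soon as the sum $S_n$ of the first $n$ labels satisfies $|S_n|\ge\sqrt{2n\ell}$, return $\operatorname{sign}(S_n)$. If this never happens, return $\bot$.
>
> **SHRINK$(t,m)$.** Set $V=\mathcal H$. Repeat the following $\lceil4\ln(8G/\epsilon)\rceil$ times, then return $V$.
> 1. Let $R=\Delta(V)$ and $A=\{g:P_g(R)>2m\}$. If $A$ is empty, return $V$.
> 2. Draw $8s$ independent pairs $(g,x)$, choosing $g\in A$ with probability proportional to $P_g(R)$ and $x$ from $U_g(R)$.
> 3. Run TEST$(g,x,t)$ on each pair. Delete from $V$ every hypothesis that contradicts a returned label.
>
> **VOTE$(V)$.** Let $R=\Delta(V)$ and $A=\{g:P_g(R)\ge4\epsilon\}$. If $A$ is empty, return any member of $V$ (any classifier, if $V$ is empty).
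> 1. For each $g\in A$, go through $u=1,\frac12,\dots$ as follows. Draw $\lceil\ell u/\epsilon\rceil$ points from $P_g$ and run TEST$(g,x,u)$ on those in $R$. Let $\hat q$ be the fraction of all drawn points that give $\bot$. Let $\tau_g$ be the first $u$ with $u\hat q\le12\epsilon$.
> 2. Define a distribution $\tilde D_g$ by this sampler. Draw $x\sim P_g$, and select each dyadic $u\ge\tau_g$ with probability $u/2$, selecting none with the remaining probability. If $x\in R$, some $u$ is selected, and TEST$(g,x,u)$ returns a label $y$, output $(x,y)$. Otherwise output $(\star,+1)$.
> 3. Apply Fact 1 to $V$ and $(\tilde D_g)_{g\in A}$, with failure probability $e^{-\ell}$. Predict with its output on $R$, and with the unanimous label of $V$ elsewhere.
>
> **Main procedure.** Form a list of jobs containing VOTE$(\mathcal H)$. If $s\le K/\epsilon^2$, add the job VOTE(SHRINK$(t,m)$) for every dyadic $t\ge\epsilon/\sqrt K$ and every $m\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $m\le1/2$. Run $\lceil\log_2(4/\delta)\rceil$ independent copies of each job in rotation, one label at a time. Return the first output.

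### 5.2 Guarantees

**Theorem 1.** *For every class $\mathcal H$ and every aligned collection with margin profile $\varphi$, the following holds with probability at least $1-\delta$. Algorithm 1 requests $\tilde O(\Lambda_\varphi(\epsilon;d,s,G))$ labels and returns a deterministic classifier with*
$$\mathcal E_g(\hat h)\le33\epsilon\qquad\text{for every } g.$$
*In particular, $L^{\max}(\hat h)\le\nu+33\epsilon$.*

The guarantee is stronger than the worst-group objective, since a noisy group does not excuse errors on a clean one. Our lower bound holds already for the worst-group objective, and for learners that know $\varphi$.

For $1\le k\le N$, a *$(k,N)$-star* in $\mathcal H$ consists of distinct points $z,z',x_1,\dots,x_N$ and some $h_0\in\mathcal H$ with the following property. For every $S\subseteq[N]$ with $|S|\le k$, some $h\in\mathcal H$ differs from $h_0$, on these $N+2$ points, exactly at $\{x_j:j\in S\}$.

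A learner *attains accuracy $\epsilon$ with $T$ labels* on a collection if, with probability at least $7/8$, it makes at most $T$ queries and its output satisfies $L^{\max}(\hat h)\le\nu+\epsilon$. The output may be improper and randomized.

**Theorem 2.** *Let $\mathcal H$ contain a $(k,N)$-star, let $\varphi$ be any profile, and let $\epsilon\le1/2$. A learner that attains accuracy $\epsilon/32$ with $T$ labels on all aligned collections with profile $\varphi$ has*
$$T=\Omega\big(\Lambda_\varphi(\epsilon;k,N,G)\big).$$

Call $\mathcal H$ *nontrivial* if it contains a $(1,1)$-star. Such a class contains a $(1,N)$-star with $N\ge s/3$, or with $N$ arbitrarily large if $s=\infty$. It also contains a $(k,k)$-star with $k\ge d/3$. Hence **when $G\ge d$, Theorems 1 and 2 match for every nontrivial class.**

They match for all $G$ on the class $\mathcal H_{d,s}$ of labelings of $s$ ordered points with at most $d-1$ sign changes. For $3\le d\le s$, this class has VC-dimension $d$ and star number $s$, and it contains a $(\lfloor(d-1)/2\rfloor,s-2)$-star. So (1) is the best possible bound in terms of $d$, $s$, $G$ and $\varphi$. Affine halfspaces in $\mathbb R^{d-1}$ restrict to $\mathcal H_{d,s}$ on $s$ points of the moment curve, so (1) with $s=\infty$ is also their rate.

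**Corollary 1.** *Fix $\alpha$ and $c$. For aligned groups with Tsybakov noise,*
$$\Lambda\asymp\begin{cases}\min\{s^\alpha K^{1-\alpha}\epsilon^{-(2-2\alpha)},\ s\,\epsilon^{-(2-2\alpha)/\alpha}\}& s\le K,\\ K\epsilon^{-(2-2\alpha)}& s>K,\ \alpha\le1/2,\\ \min\{s^{2\alpha-1}(K/\epsilon)^{2-2\alpha},\ K/\epsilon\}& s>K,\ \alpha>1/2.\end{cases}$$
*Up to logarithmic factors, this is the minimax label complexity of every nontrivial class if $G\ge d$ or $\alpha\le1/2$, and of $\mathcal H_{d,s}$ in all cases.*

For thresholds on the line, the rate is $\min\{G^{1-\alpha}\epsilon^{-(2-2\alpha)},\ \epsilon^{-(2-2\alpha)/\alpha}\}$. For affine halfspaces in dimension at least two, it is $(d+G)\,\epsilon^{-\max\{1,\,2-2\alpha\}}$.

### 5.3 Comparison to Earlier Lower Bounds

For aligned groups with flip probability $1/4$, learners that only draw labeled examples need
$$\Omega\big(d/\epsilon+G\min\{1/\epsilon^2,\ d/\epsilon\}\big)$$
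samples in the worst case [3]. Theorem 1 uses $\tilde O((d+G)/\epsilon)$ labels for every class. At $d=G=1/\epsilon$, this is $\epsilon^{-2}$ against $\epsilon^{-3}$. The bound applies even to classes for which queries give no polynomial saving on a single such distribution.

Alignment also helps without a margin assumption. We always have $P_g(\gamma_g<1/2)\le4\nu$, so $\varphi(m)=\frac12\mathbf 1\{m\ge4\nu\}$ is a profile. Theorem 1 then gives
$$\tilde O\big(K\nu^2/\epsilon^2+\min\{s,K/\epsilon\}\big)$$
labels, with no $G\nu/\epsilon^2$ term.

## 6 Group Realizable Learning

Now suppose that each group is labeled without noise by its own $f_g\in\mathcal H$. These hypotheses may conflict, so $\nu$ can be large.

### 6.1 Algorithm

The method of [1] learns every $f_g$ to accuracy $\epsilon$ and then optimizes on pseudo-labels. We learn each $f_g$ only to a coarser accuracy $\tau$, and remove the bias of the pseudo-labels with occasional true labels. These two steps cost about $Gd/\tau$ and $K\tau/\epsilon^2$ labels, and $\tau$ is chosen to balance them.

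Given an estimate $\hat f_g$, draw $x\sim P_g$ and $B\sim\mathrm{Bernoulli}(\tau)$, and request the label $y$ only if $B=1$. For all $h$ at once, set
$$Z_g(h)=\mathbf 1\{h(x)\ne\hat f_g(x)\}+\frac B\tau\Big(\mathbf 1\{h(x)\ne y\}-\mathbf 1\{h(x)\ne\hat f_g(x)\}\Big).$$
Let
$$M=\min\Big\{Gs,\ \frac K\epsilon\min\{\sqrt d,\sqrt G,1/\epsilon\}\Big\}.$$

> **Algorithm 2: Group Realizable Algorithm**
> 1. Let $\mathcal C\subseteq\mathcal H$ be a smallest $(\epsilon/G)$-cover of $\mathcal H$ under $\frac1G\sum_gP_g$.
> 2. Set $\tau=\epsilon$ if $M=Gs$, and $\tau=\min\{1,\epsilon\sqrt d,\epsilon\sqrt G\}$ otherwise.
> 3. Run Algorithm 1 on each group alone, with failure probability $\delta/(2G)$, to obtain $\hat f_g$ with error at most $\tau$. If $\tau=1$, take any $\hat f_g$ and use no labels.
> 4. If $M=Gs$, return the $h\in\mathcal C$ that minimizes $\max_gP_g(h\ne\hat f_g)$.
> 5. Otherwise run two exponential-weights players, from uniform weights, for $T_0=\lceil C\epsilon^{-2}(\ln|\mathcal C|+G\ln(2G/\delta))\rceil$ rounds. They use independent copies of $Z$.
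>    - The first holds a distribution $\pi_t$ on $\mathcal C$ and has rate $\epsilon/2$. Its loss vector is $Z_g(\cdot)$, with $g\sim w_t$.
>    - The second holds a distribution $w_t$ on $[G]$ and has rate $\epsilon/(2G)$. Its loss is $-G\,\mathbb E_{h\sim\pi_t}Z_g(h)$ at one uniformly random $g$, and $0$ elsewhere.
>
>    Return $\frac1{T_0}\sum_t\pi_t$.

### 6.2 Guarantees

**Theorem 3.**

*(a) For every class and every group realizable collection, with probability at least $1-\delta$, Algorithm 2 requests $\tilde O(M)$ labels and returns a distribution $\hat\pi$ over $\mathcal H$ with $L^{\max}(\hat\pi)\le\nu+11\epsilon$.*

*(b) Let $4\le d\le s$. A learner that outputs distributions over $\mathcal H_{d,s}$ and attains accuracy $\epsilon$ with $T$ labels on all group realizable collections has $T=\Omega(M/\log(K/\epsilon))$.*

For halfspaces with $d=G\le\epsilon^{-2}$, the optimal rate is therefore $d^{3/2}/\epsilon$. In the worst case, the bound of [1] is $d^2/\epsilon$ and agnostic collaborative learning uses $d/\epsilon^2$.

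## 7 Full Agnostic Approximation

### 7.1 No Fast Rates under Both Noise and Conflict

Section 5 allows noise, and Section 6 allows conflict between the groups. Allowing both restores the slow rate.

**Theorem 4.** *Let $d\ge3$, $G\ge2$ and $64\epsilon\le p\le1/4$. Consider the collections in which each group has a Bayes classifier in $\mathcal H$ and flips its label with probability at most $3p/2$ at every point. For every class of VC-dimension $d$, attaining accuracy $\epsilon$ on these collections takes $\Omega(pK/\epsilon^2)$ labels.*

For constant $p$, this matches the passive agnostic rate [8, 9]. So a margin condition on each group separately does not yield fast rates, and some relation between the groups is needed.

### 7.2 An Approximation Algorithm

Approximate alignment is enough for an approximate guarantee. For an arbitrary collection, let $\xi=\inf_{h\in\mathcal H}\max_g\mathcal E_g(h)$.

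**Theorem 5.** *Run Algorithm 1 with only the job VOTE$(\mathcal H)$, on any collection with margin profile $\varphi$. With probability at least $1-\delta$, it requests $\tilde O(\Lambda_\varphi(\epsilon;d,\infty,G))$ labels, and $\mathcal E_g(\hat h)=O(\xi+\epsilon)$ for every $g$. In particular, $L^{\max}(\hat h)\le\nu+O(\xi+\epsilon)$.*

In the $3\nu+\epsilon$ guarantee of [1], the approximation factor multiplies the label noise as well. Here it multiplies only $\xi$, which can be zero when $\nu$ is large.

## 8 Conclusion

Low noise reduces the cost of multi-group active learning when the groups share a Bayes classifier, or when they conflict but have deterministic labels. We have found the optimal rates in both cases.

Several questions remain. Algorithm 1 outputs a majority vote and Algorithm 2 a mixture, and we do not determine the cost of insisting on a single member of $\mathcal H$. When $d\ge G$, the proof of Theorem 3(b) uses that the output is a mixture over $\mathcal H$, so unrestricted predictors might do better there. We also make no claim of computational efficiency.

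## 9 Appendix

### 9.1 Guarantees for the Low-Noise Algorithm

Step 1 of VOTE stops once $u\le12\epsilon$. So every call to TEST has $u\ge\epsilon/\sqrt K$ and uses at most $N_0=9\ell K/\epsilon^2$ labels. Put
$$\rho=2N_0e^{-\ell/4},\qquad J=\lceil\log_2(1/\epsilon)\rceil.$$
There are at most $J$ dyadic numbers $u\ge2\epsilon$.

The main procedure runs $O(\ell^3)$ copies of jobs. Even if all of them run to completion, the number of calls to TEST is bounded by a fixed polynomial in $K$, $1/\epsilon$ and $\ell$. We take $C$ large enough that $\rho\le\epsilon$ and that $\rho$ times this polynomial is at most $\delta/4$.

**Lemma 1.** *Let $\gamma=\gamma_g(x)$. A call TEST$(g,x,u)$ has the following properties.*

*(a) If $y\in\{\pm1\}$ and $y\mu_g(x)\le0$, it returns $y$ with probability at most $\rho$.*

*(b) If $\gamma\ge u$, it returns $\bot$ with probability at most $\rho$.*

*(c) It uses at most $10\ell/\max\{\gamma,u\}^2$ labels in expectation.*

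*(d) If $\gamma\le u/5$, it returns a label with probability at most $\rho$.*

*Proof.* In case (a), Hoeffding's inequality gives $\mathbb P(yS_n\ge\sqrt{2n\ell})\le e^{-\ell}$. Sum over $n\le N_0$.

Suppose $\gamma\ge u$, and let $n=\lceil8\ell/\gamma^2\rceil$. Then $\sqrt{2n\ell}\le n\gamma/2$, so a label is returned by time $n$ except with probability $e^{-n\gamma^2/8}\le e^{-\ell}$. This proves (b), and bounds the expected cost by $9\ell/\gamma^2+N_0e^{-\ell}\le10\ell/\gamma^2$. If $\gamma<u$, then (c) follows from the budget.

In case (d), every $n\le9\ell/u^2$ satisfies $n\gamma\le\frac12\sqrt{2n\ell}$. The threshold is therefore crossed at time $n$ with probability at most $2e^{-\ell/4}$. Sum over $n$. ∎

For aligned groups, the *ideal test* is TEST with the output $-f^*(x)$ replaced by $\bot$. It has the same cost as TEST. When $\gamma\ge u$, both tests return $\operatorname{sign}\mu_g(x)$ with probability at least $1-2\rho\ge1/2$.

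**Lemma 2.** *Let the groups be aligned, and run SHRINK$(t,m)$ with ideal tests. Its output $V$ contains $f^*$, and it uses $\tilde O(s/t^2)$ labels. If $\varphi(m)\ge t$, then with probability at least $15/16$ we have $P_g(\Delta(V))\le2m$ for all $g$.*

*Proof.* The first two claims are immediate. Fix a round and condition on its start. Let $W=\sum_{g\in A}P_g(R)$, let $Q$ be the law of a sampled pair, and let $R'$ and $W'$ be the values of $R$ and $W$ after the round.

Imagine testing one extra pair, so that there are $8s+1$ independent trials. Call trial $i$ *essential* if it returns a label, and some $h\in V$ disagrees with $f^*$ at $x_i$ while agreeing with $f^*$ at the points of all other trials that return labels. The points of the essential trials form a star centered at $f^*$, so there are at most $s$ of them. By symmetry, the extra trial is essential with probability at most $1/8$.

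The extra trial is essential exactly when it returns a label and its point lies in $R'$. A point of margin at least $t$ returns a label with probability at least $1/2$. Hence
$$\mathbb E\,Q\big(x\in R',\ \gamma_g(x)\ge t\big)\le1/4.$$
For $g\in A$ we have $P_g(\gamma_g<t)\le m\le P_g(R)/2$. Since $R'\subseteq R$, it follows that $\mathbb EW'\le W/2+W/4$.

After all rounds, $\mathbb EW\le\epsilon/8$. If some group still has $P_g(R)>2m$, then $W>2\epsilon$. Markov's inequality completes the proof. ∎

The next two lemmas concern VOTE$(V)$ for a fixed $V$. They hold for real and for ideal tests, and with real tests they do not require alignment. Write $\mathrm{err}_g(h)$ for the error of $h$ on $\tilde D_g$. Let $q_g(u)$ be the probability that $x\sim P_g$ lies in $R$ and TEST$(g,x,u)$ returns $\bot$.

**Lemma 3.** *With probability at least $1-GJe^{-3\ell}$ over step 1, every $g\in A$ and every classifier $h$ satisfy*
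$$\mathbb E_{P_g}\big[\gamma_g\mathbf 1\{h\mu_g<0\}\mathbf 1_R\big]\le8\,\mathrm{err}_g(h)+25\epsilon.$$

*Proof.* If $uq_g(u)>24\epsilon$, then stopping at level $u$ requires $\hat q\le q_g(u)/2$. By the Chernoff bound, this has probability at most $e^{-3\ell}$. So we may assume that $\tau_gq_g(\tau_g)\le24\epsilon$ for all $g\in A$.

Fix $g$ and write $\tau=\tau_g$. For $x\in R$ with $\gamma_g(x)>0$, let $c_u(x)$ be the probability that the test at level $u$ returns $\operatorname{sign}\mu_g(x)$. Let $a(x)=\sum_{u\ge\tau}\frac u2c_u(x)$, where the sum is over dyadic $u$. Then
$$\mathrm{err}_g(h)\ge\mathbb E_{P_g}\big[a\,\mathbf 1\{h\mu_g<0\}\mathbf 1_R\big].$$
If $\gamma_g(x)\ge\tau$, the dyadic $u\in(\gamma_g(x)/2,\gamma_g(x)]$ occurs in the sum, so $\gamma_g(x)\le8a(x)$. If $\gamma_g(x)<\tau$, Lemma 1(a) gives
$$\gamma_g(x)\le\tau\big(c_\tau(x)+\mathbb P(\bot\mid x)+\rho\big)\le2a(x)+\tau\,\mathbb P(\bot\mid x)+\rho,$$
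where $\bot$ refers to the test at level $\tau$. Integrate these bounds over $\{h\mu_g<0\}\cap R$. ∎

**Lemma 4.** *Suppose that for every $g$,*
$$s/\varphi(m)^2>\Lambda\qquad\text{whenever }\ \epsilon\le m\le P_g(R)/4.\tag{2}$$
*Then with probability at least $3/4$, VOTE$(V)$ uses $\tilde O(\Lambda)$ labels.*

*Proof.* Fix $g\in A$, and let $F(v)=P_g(x\in R,\ \gamma_g\le v)$ for $v\le1$. We claim that
$$vF(v)\ge4\epsilon\quad\Longrightarrow\quad F(v)/v\le4\epsilon\Lambda/K.\tag{3}$$
Put $m=F(v)/4$, so that $\epsilon\le\epsilon/v\le m\le P_g(R)/4$. Since $P_g(\gamma_g\le v)>m$, the profile condition forces $\varphi(m)\le v$. By (2), one of the last two terms in (1) is at most $\Lambda$ at this $m$. Both terms are at least $Km/(\epsilon v)$, which proves (3).

Let $\tau^*$ be the largest dyadic $u$ with $uF(u)<4\epsilon$. Since $F(1)\ge4\epsilon$, we have $2\epsilon\le\tau^*\le1/2$. For $x\in R$, the smallest dyadic $v\ge\max\{\gamma_g(x),2\tau^*\}$ is at most $2\max\{\gamma_g(x),\tau^*\}$. Summing over dyadic $v$ and using (3),
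$$\Phi:=\mathbb E_{P_g}\left[\frac{\mathbf 1_R}{\max\{\gamma_g,\tau^*\}}\right]\le\sum_{v\ge2\tau^*}\frac{2F(v)}v\le\frac{8J\epsilon\Lambda}K.$$

Next, $\tau^*q_g(\tau^*)\le\tau^*F(\tau^*)+2\rho\le6\epsilon$. By the Chernoff bound, step 1 continues below $\tau^*$ with probability at most $e^{-2\ell}$. We bound the expected cost of the run that is halted if this happens for any group.

For $u\ge\tau^*$, Lemma 1(c) shows that drawing $x\sim P_g$ and testing it if $x\in R$ costs at most $10\ell\Phi/u$ in expectation. So each level of step 1 costs at most $20\ell^2\Phi/\epsilon$, and each draw from $\tilde D_g$ costs at most $5J\ell\Phi$. There are at most $GJ$ levels over all groups, and $\tilde O(K/\epsilon)$ draws. The expected total is $\tilde O(\Lambda)$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** By Lemma 1(a), the real and ideal executions coincide except with probability $\delta/4$. We analyze the ideal one.

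*Accuracy.* In every job, $f^*\in V$ and $f^*$ has zero error on each $\tilde D_g$. The output agrees with $f^*$ outside $R$, so groups outside $A$ have excess risk below $4\epsilon$. For $g\in A$, Fact 1 and Lemma 3 give $\mathcal E_g(\hat h)\le8\epsilon+25\epsilon$. By a union bound, this holds for all copies of all jobs except with probability $\delta/4$.

*Cost.* We find one job that finishes within $\tilde O(\Lambda)$ labels with probability at least $1/2$. If $s>\Lambda$, then (2) holds for VOTE$(\mathcal H)$, and Lemma 4 applies.

Suppose instead that $s\le\Lambda$. Let $t$ be the largest dyadic number at most $\sqrt{s/\Lambda}$. Then $t\ge\epsilon/\sqrt K$ and $s/t^2\le4\Lambda$. Also, $\varphi(m)<t$ implies $s/\varphi(m)^2>\Lambda$. If $\varphi(1/4)<t$, then (2) again holds for VOTE$(\mathcal H)$.

Otherwise, let $m^*\le1/2$ be the smallest member of $\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\varphi(m^*)\ge t$. By Lemma 2, SHRINK$(t,m^*)$ costs $\tilde O(\Lambda)$, and with probability $15/16$ it leaves $P_g(R)\le2m^*$ for all $g$. In that event, every $m$ in (2) satisfies $\epsilon\le m\le m^*/2$, so $\varphi(m)<t$ by the minimality of $m^*$. Lemma 4 therefore applies to this job.

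Some copy of the chosen job finishes within $\tilde O(\Lambda)$ labels, except with probability $\delta/4$. The rotation multiplies the cost by $O(\ell^3)$. ∎

The next lemma uses the discretization idea of [13].

**Lemma 5.** *Theorem 1 remains true, with $\Lambda_\varphi(\epsilon/2;d,s,G)$ in the label bound and $34\epsilon$ in the error bound, if every label must be requested on a fresh draw from an oracle $U_g(\cdot)$.*

*Proof.* Take a finite $(\zeta/G)$-cover $\mathcal C\subseteq\mathcal H$ under $\frac1G\sum_gP_g$. It contains some $f^\circ$ with $P_g(f^\circ\ne f^*)\le\zeta$ for all $g$. Partition $\mathcal X$ into the finitely many cells on which every member of $\mathcal C$ is constant. Run Algorithm 1 with class $\mathcal C$ and parameters $d,s$, treating cells as points. Answer each query to a cell by labeling a fresh draw from it.

Suppose first that the regression functions were $f^\circ\gamma_g$. The instance on cells would then be aligned, with margins $\mathbb E[\gamma_g\mid\text{cell}]$. In a cell of margin below $t/2$, at least half of the mass has $\gamma_g<t$. So $m\mapsto\varphi(m/2)/2$ is a profile for the cells, and its value of (1) is at most $4\Lambda_\varphi(\epsilon/2;d,s,G)$. Theorem 1 applies to this instance.

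Returning to $f^*\gamma_g$ changes each excess risk by at most $\zeta$. The two runs can be coupled to agree until a labeled point falls in $\{f^\circ\ne f^*\}$. Cells are always drawn from some $P_g$ conditioned on a set of mass at least $\epsilon$. So each of the at most $N_0$ points prepared for a test falls in that set with probability at most $\zeta/\epsilon$. The number of cells drawn is bounded independently of $\zeta$, so a sufficiently small $\zeta$ proves the claim. ∎

### 9.2 Lower Bound for Aligned Groups

In all our lower bounds the marginals are fixed, so unlabeled draws carry no information. We stop the learner after $T$ queries. We use Pinsker's inequality, the chain rule for KL divergence, and
$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\big)\le\frac{(a-a')^2}{a'(1-a')}.$$
For labels with means $\mu$ and $\mu'$, where $|\mu'|\le1/2$, this bound is at most $\frac43(\mu-\mu')^2$.

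**Lemma 6.** *Consider $k$ blocks of $r$ points and an unknown $\omega\in\{0,\dots,r\}^k$. A label at point $j$ of block $i$ has mean $-\gamma$ if $\omega_i=j$, and mean $\gamma$ otherwise. Suppose that for every $\omega$, an algorithm with $T$ queries recovers all but $k/16$ coordinates of $\omega$ with probability at least $7/8$. Then $T\ge kr/(32\gamma^2)$.*

*Proof.* Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[r]$. Let $n_{ij}$ be the expected number of queries to point $(i,j)$ given $\omega_i=0$. Then $\sum_{i,j}n_{ij}\le2T$.

The laws of the transcript given $\omega_i=0$ and given $\omega_i=j$ are within $2\gamma\sqrt{n_{ij}}$ in total variation. For $\gamma\le1/2$, this follows from Pinsker's inequality. For $\gamma>1/2$, the two runs agree until $(i,j)$ is queried, so the distance is at most $\min\{1,n_{ij}\}\le\sqrt{n_{ij}}$.

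By Jensen's inequality, the expected fraction of wrong coordinates is at least
$$\tfrac12\Big(1-2\gamma\sqrt{2T/(kr)}\Big).$$
This exceeds $1/4$ if $T<kr/(32\gamma^2)$. By assumption, it is at most $1/16+1/8$. ∎

**Proof of Theorem 2.** By flipping labels pointwise, assume that $h_0=+1$ on the star. Fix $m\in[\epsilon,1/2]$ and put
$$\phi=\varphi(m),\qquad\gamma=\max\{\phi,\epsilon/m\},\qquad r_0=\lfloor m\gamma/\epsilon\rfloor\ge1.$$
Since $m/(\epsilon\gamma)=\min\{m/(\epsilon\phi),m^2/\epsilon^2\}$, it suffices to prove
$$T=\Omega\big(\min\{N/\phi^2,\ am/(\epsilon\gamma)\}\big)\qquad\text{for }a=k\text{ and for }a=G.\tag{4}$$
In each construction below, every group puts mass at most $m$ on points of margin at least $\phi$. The rest of its mass is on $z$, with label $+1$. Such groups have profile $\varphi$. The groups will be aligned and have equal Bayes errors, so that $L^{\max}(h)-\nu=\max_g\mathcal E_g(h)$.

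*Step 1: identical groups.* Let $r=\min\{\lfloor N/k\rfloor,r_0\}$. Every group puts mass $\epsilon/(k\gamma)$ on each of $kr$ star points, labeled as in Lemma 6. The excess risk is $\frac\epsilon k\sum_x\mathbb P(\hat h(x)\ne f^*(x))$, summed over these points, plus a nonnegative term for $z$. If this is at most $\epsilon/32$, rounding $\hat h$ is wrong on at most $k/16$ points. Lemma 6 gives
$$T=\Omega\big(\min\{N/\gamma^2,\ km/(\epsilon\gamma)\}\big).$$

*Step 2: groups spread over the star.* Let $r_1=\min\{N,r_0\}$ and $n=\min\{N,Gr_1\}$. Cover $x_1,\dots,x_n$ by $G$ subsets of size $r_1$. Group $g$ puts mass $\epsilon/\gamma$ on each point of the $g$-th subset. Label the $n$ points as a single block in Lemma 6. Accuracy $\epsilon/32$ determines every Bayes label, so
$$T=\Omega\big(\min\{N/\gamma^2,\ Gm/(\epsilon\gamma)\}\big).$$

Let $b=\epsilon/(4m)\le1/4$. If $\phi\ge b$, then $\gamma\le4\phi$, and Steps 1 and 2 prove (4). Suppose now that $\phi<b$, so that $\gamma=\epsilon/m$. Since $N\ge k$, Step 1 gives $T=\Omega(km^2/\epsilon^2)$. Only the case $a=G$ remains.

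*Step 3: one hidden group.* Let $n=\min\{N,G\}$, and assign each group a point $x_{j(g)}$ among $x_1,\dots,x_n$, as evenly as possible. Group $g$ puts mass $m/2$ on $x_{j(g)}$ and mass $m/2$ on $z'$. In the *reference instance*, the label means at these two points are $\phi$ and $1/2$.

For a group $g$ and a sign $\sigma$, the instance $(g,\sigma)$ differs from the reference in two ways.

- Every other group assigned to $x_{j(g)}$ has mean $\sigma\phi$ there.
- Group $g$ has mean $\sigma b$ at $x_{j(g)}$, and mean $\frac12-b+\phi$ at $z'$.

This instance is aligned, and every group has Bayes error $\frac m4(\frac32-\phi)$. Moreover,
$$\mathcal E_g(\hat h)\ge\tfrac\epsilon8\,\mathbb P\big(\hat h(x_{j(g)})\ne\sigma\big).$$
An accurate output therefore determines $\sigma$. So the transcripts under $(g,+)$ and $(g,-)$ are at total variation distance at least $3/4$.

In the reference instance, let $n_g$ be the expected number of queries to group $g$, and let $n'_j$ be the expected number at the point $x_j$. The KL divergence from the reference to either instance $(g,\sigma)$ is at most $\frac{16}3(b^2n_g+\phi^2n'_{j(g)})$. The average of this bound over $g$ is at most
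$$\tfrac{16}3\,T\,\big(b^2/G+2\phi^2/n\big).$$
By Pinsker's inequality and the triangle inequality, this quantity must be $\Omega(1)$. Hence $T=\Omega(\min\{G/b^2,\ n/\phi^2\})$. Since $\phi<b$, this minimum equals $\min\{G/b^2,\ N/\phi^2\}$, which proves (4). ∎

**Proof of Corollary 1.** Put $a=(1-\alpha)/\alpha$. Up to constants, the three terms in (1) are
$$T_1=sm^{-2a},\qquad T_2=Km^{1-a}/\epsilon,\qquad T_3=Km^2/\epsilon^2.$$
We may assume that $m_0:=\epsilon^\alpha\le1/2$, since otherwise $\epsilon$ is bounded below and all the expressions are of order $\min\{s,K\}$. We have $T_3\le T_2$ exactly when $m\le m_0$. At $m_0$, we have $T_1=s\epsilon^{2\alpha-2}$ and $T_2=T_3=K\epsilon^{2\alpha-2}$.

If $s\le K$, the decreasing term $T_1$ meets the increasing term $T_3$ at $(\epsilon\sqrt{s/K})^\alpha\le m_0$. The supremum is attained there, or at $m=\epsilon$ if that point is below $\epsilon$.

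If $s>K$ and $\alpha\le1/2$, then $T_2$ is nonincreasing and the supremum is attained at $m_0$. If $s>K$ and $\alpha>1/2$, then $T_2$ increases and meets $T_1$ at $(s\epsilon/K)^\alpha$. The supremum is attained there, or at $m=1/2$ if that point is larger. Substituting these values gives the formula.

Tightness for $G\ge d$ and for $\mathcal H_{d,s}$ follows from the stars listed after Theorem 2. If $\alpha\le1/2$ and $G<d$, then $\Lambda=O(d\epsilon^{2\alpha-2})$. Theorem 2 matches this, using a $(k,k)$-star with $k\ge d/3$ and $m=m_0$. ∎

### 9.3 Group Realizable Guarantees

**Lemma 7.** *Let $a_t\in\mathbb R^n$ be random loss vectors with conditional means $\bar a_t$ given the past. Suppose that $|\eta a_t(i)|\le1$, and that each coordinate has conditional second moment at most $v$. Let $p_t$ be the exponential-weights distributions with rate $\eta$. With probability at least $1-\delta$, for all $i$,*
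$$\sum_{t\le T}\big(\langle p_t,\bar a_t\rangle-\bar a_t(i)\big)\le\frac{2\ln(2n/\delta)}\eta+2\eta vT.$$

*Proof.* Let $W_t=\sum_i\exp(-\eta\sum_{t'\le t}a_{t'}(i))$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $W_t/W_{t-1}$ is at most $\exp(-\eta\langle p_t,\bar a_t\rangle+\eta^2v)$. By Markov's inequality, except with probability $\delta/2$,
$$\ln W_T\le\ln(2n/\delta)-\eta\sum_t\langle p_t,\bar a_t\rangle+\eta^2vT.$$
In the same way, for each $i$, except with probability $\delta/(2n)$,
$$\eta\sum_ta_t(i)\le\eta\sum_t\bar a_t(i)+\eta^2vT+\ln(2n/\delta).$$
Combine these with $\ln W_T\ge-\eta\sum_ta_t(i)$. ∎

**Proof of Theorem 3(a).** The cover satisfies $\ln|\mathcal C|=O(d\log(G/\epsilon))$ [22], and $\min_{h\in\mathcal C}L^{\max}(h)\le\nu+\epsilon$. By Theorem 1 with one group and $\varphi\equiv1$, step 3 succeeds with probability at least $1-\delta/2$. When $\tau<1$, it costs $\tilde O(G\min\{s,d/\tau\})$ labels. This is $\tilde O(M)$, because $Gd\le K\min\{d,G\}$.

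If $M=Gs$, pseudo-labels change every error by at most $\epsilon$. So step 4 returns a hypothesis with worst-group error at most $\nu+3\epsilon$.

Otherwise, using $\tau\ge\epsilon$ and $L(\hat f_g\mid g)\le\tau$, we have
$$\mathbb EZ_g(h)=L(h\mid g),\qquad|Z_g(h)|\le2/\epsilon,\qquad\mathbb EZ_g(h)^2\le2+\tfrac2\tau L(\hat f_g\mid g)\le4.$$
Lemma 7 applies to the two players with $v=4$ and $v=4G$ respectively. Except with probability $\delta/4$, both have average regret at most $5\epsilon$. Writing $L(\cdot\mid w)=\sum_gw(g)L(\cdot\mid g)$, we obtain
$$L^{\max}(\hat\pi)\le\frac1{T_0}\sum_tL(\pi_t\mid w_t)+5\epsilon\le\min_{h\in\mathcal C}\frac1{T_0}\sum_tL(h\mid w_t)+10\epsilon\le\nu+11\epsilon.$$
The number of labels in step 5 is $\mathrm{Binomial}(2T_0,\tau)$. Except with probability $\delta/4$, it is at most $4T_0\tau=\tilde O(K\tau/\epsilon^2)=\tilde O(M)$. ∎

The lower bound uses two constructions on points $x_0<x_1<\dots<x_n<\bar x_1<\dots<\bar x_n$. In both, the groups come in $I$ pairs. Leftover groups duplicate a group of the first pair, and queries to them are charged to that pair.

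**Construction A.** Let $G\ge4$ and $I=2\lfloor G/4\rfloor$. Fix signs $\sigma_1,\dots,\sigma_I$, half of them positive. Every group puts mass $w\le1/2$ on $x_0$ and is otherwise uniform on the remaining $2n$ points. Both groups of pair $i$ label $x_0$ with $\sigma_i$.

Given bits $A_{ij}$, the first group of pair $i$ labels $x_j$ positive when $A_{ij}=1$. The second labels $\bar x_j$ positive when $A_{ij}=1$. All other labels are negative. Let $\bar p_i=\frac1n\sum_jA_{ij}$.

**Lemma 8.** *Suppose that $w\ge4\epsilon$, and that $\bar p_{i^*}-\bar p_i\ge4w$ for all $i\ne i^*$. Suppose also that $\mathcal H$ contains the classifier equal to $\sigma_{i^*}$ at $x_0$ and negative on the other points. Then any $\hat h$ with $L^{\max}(\hat h)\le\nu+\epsilon$ predicts $\sigma_{i^*}$ at $x_0$ with probability at least $3/4$.*

*Proof.* The stated classifier has error $(1-w)\bar p_{i^*}/2$ on pair $i^*$, and at most $(1-w)\bar p_i/2+w$ on any other pair $i$. So $\nu\le(1-w)\bar p_{i^*}/2$.

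The two groups of pair $i^*$ disagree on a set of mass $(1-w)\bar p_{i^*}$. So their average error under $\hat h$ is at least
$$(1-w)\bar p_{i^*}/2+w\,\mathbb P\big(\hat h(x_0)\ne\sigma_{i^*}\big).$$
The claim follows by comparing the two bounds. ∎

**Construction B.** Let $I=\lfloor G/2\rfloor$. All groups are uniform on the $2n$ points other than $x_0$. Split $[n]$ into $k$ equal blocks and give each block an independent uniform sign. Write $\sigma(j)$ for the sign of the block containing $j$. Draw independent bits
$$A_{ij}\sim\mathrm{Ber}(p+\sigma(j)\beta),\qquad\bar A_{ij}\sim\mathrm{Ber}(p-\sigma(j)\beta).$$
The first group of pair $i$ labels $(x_j,\bar x_j)$ with $(2A_{ij}-1,\ 2\bar A_{ij}-1)$. The second uses $(1-2\bar A_{ij},\ 1-2A_{ij})$.

For a classifier $h$, let $v_j=\frac12\mathbb E[h(x_j)-h(\bar x_j)]$ and $\mathrm{cor}(h)=\frac1n\sum_j\sigma(j)v_j$. The average error of $h$ on pair $i$ is
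$$\frac12-\frac1{2n}\sum_j(A_{ij}-\bar A_{ij})v_j.\tag{5}$$
Given the signs, (5) has mean $\frac12-\beta\,\mathrm{cor}(h)$. Let $h_\sigma$ label $(x_j,\bar x_j)$ with $(\sigma(j),-\sigma(j))$. It has $\mathrm{cor}(h_\sigma)=1$, and it has the same error on the two groups of each pair.

**Lemma 9.** *Let $\beta\le p/2$ and $p\le1/4$.*

*(a) In Construction A, draw $i^*$ uniformly. Draw the bits independently, with mean $p+\beta$ in pair $i^*$ and mean $p$ elsewhere. Guessing $\sigma_{i^*}$ with probability $13/16$ takes $\Omega(Gp/\beta^2)$ queries.*

*(b) In Construction B, achieving $\mathbb E\,\mathrm{cor}(\hat h)\ge1/3$ takes $\Omega(kp/\beta^2)$ queries.*

*Both claims also hold if the bits are redrawn at every query.*

*Proof.* In either version, a query reveals at most one new independent bit.

(a) Compare with the reference law in which all bits have mean $p$. Under that law, a guess is correct with probability $1/2$. If pair $i$ receives $n_i$ queries in expectation under it, the KL divergence to the law with $i^*=i$ is at most $2n_i\beta^2/p$. By Pinsker's and Jensen's inequalities, the success probability is at most $\frac12+\sqrt{T\beta^2/(Ip)}$.

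(b) Flipping the sign of one block contributes KL divergence at most $16\beta^2/p$ per query in that block. The expected correlation on a block is at most the total variation distance between the laws for its two signs. Averaging over blocks and signs gives $\mathbb E\,\mathrm{cor}(\hat h)\le\sqrt{8T\beta^2/(kp)}$. ∎

**Proof of Theorem 3(b).** Let $q=\min\{d,G\}$ and $\lambda=C'\ln(K/\epsilon)$, for a large absolute constant $C'$.

*Case 1: $G<4\lambda$.* Here $M\le4\lambda\min\{s,K/\epsilon\}$. Apply Theorem 2 with $\varphi\equiv1$ and $32\epsilon$ in place of $\epsilon$.

*Case 2: $d<4\lambda\le G$.* Here $M=O(\lambda G\min\{s,1/\epsilon\})$. Use Construction A with
$$n=\min\{\lfloor(s-1)/2\rfloor,\ \lfloor1/(16\epsilon)\rfloor\},\qquad w=1/(4n).$$
Set one uniformly random bit $A_{i^*j}$ to $1$ and all others to $0$. Each group has at most three sign changes, and Lemma 8 applies. The run agrees with the run on the all-zero instance except with probability $T/(In)$. So guessing $\sigma_{i^*}$ with probability $7/8$ requires $T=\Omega(Gn)$.

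*Case 3: $q\ge4\lambda$.* Set $k=\lfloor d/16\rfloor$ and $r_0=\sqrt{\lambda/q}/(32\epsilon)$, and let
$$r=\max\Big\{4,\ \min\Big\{\lfloor r_0\rfloor,\Big\lfloor\frac{s-1}{2k}\Big\rfloor\Big\}\Big\},\qquad n=kr,\qquad p=\frac1r,\qquad\beta=\max\big\{32\epsilon,\ p\sqrt{\lambda/q}\big\}.$$
Then $2n+1\le s$, $n\le d/\epsilon$, $\beta\le p/2$, and
$$n\beta^2/p\ge k\lambda/q\ge\lambda d/(32q).\tag{6}$$
If $r_0<4$, then $p/\beta^2=\Omega(\epsilon^{-2})$. Otherwise,
$$p/\beta^2=qr/\lambda=\Omega\big(\min\{\sqrt q/\epsilon,\ qs/d\}/\lambda\big).$$
Since $Kq\ge dG$, in both cases it suffices to show that $T=\Omega(Kp/\beta^2)$.

Suppose $G>d$. Use Construction A with the bits of Lemma 9(a) and $w=\beta/8$. By (6) and the Chernoff bound, with probability at least $15/16$ every $\bar p_i$ is within $\beta/4$ of its mean. In that event, each group has at most $4k+1\le d-1$ sign changes, so the collection is group realizable. Lemma 8 also applies. The learner thus guesses $\sigma_{i^*}$ with probability at least $13/16$, and Lemma 9(a) gives the bound.

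Suppose $G\le d$, and use Construction B. Fix $h$ and the signs. By Bernstein's inequality, the average of (5) over $I'$ pairs is within $\beta/8$ of its mean, except with probability $2\exp(-\Omega(I'n\beta^2/p))$. By (6), the exponent is $\Omega(\lambda)$ for $I'=1$ and $\Omega(\lambda d)$ for $I'=I$. The class has at most $2(2n)^d$ labelings of the support. So, with probability at least $15/16$, all of the following hold.

- $L^{\max}(h_\sigma)\le\frac12-\beta+\beta/8$.
- Every $h\in\mathcal H_{d,s}$ has average error over the pairs at least $\frac12-\beta\,\mathrm{cor}(h)-\beta/8$. By linearity, so does every mixture.
- Each pair has at most $4k$ bits equal to $1$. This follows from the Chernoff bound, since the mean is $2k=\Omega(\lambda)$.

In this event, every group has at most $8k\le d-1$ sign changes, so the collection is group realizable. Also $h_\sigma\in\mathcal H_{d,s}$, since it has fewer than $2k$ sign changes. An accurate output then has
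$$\mathrm{cor}(\hat\pi)\ge1-\tfrac14-\tfrac1{32}>0.7.$$
Therefore $\mathbb E\,\mathrm{cor}(\hat\pi)\ge0.7\cdot\frac{13}{16}-\frac3{16}>\frac13$, and Lemma 9(b) gives the bound. ∎

### 9.4 Approximation Guarantees

**Proof of Theorem 4.** Take $\beta=32\epsilon$. Place the constructions on a shattered set, and redraw the bits at every query. Each group then has a Bayes classifier in $\mathcal H$ and flip probability at most $p+\beta\le3p/2$.

If $G>d$, use Construction A with $n=1$, $w=\beta/8$ and the bits of Lemma 9(a). Taking expectations in the proof of Lemma 8 shows that it holds with $\bar p_i$ replaced by the mean of $A_{i1}$. Lemma 9(a) gives $T=\Omega(Gp/\epsilon^2)$.

If $G\le d$, use Construction B with $n=k=\lfloor d/2\rfloor$. Every classifier now has average error exactly $\frac12-\beta\,\mathrm{cor}(h)$ on each pair, and $\nu\le\frac12-\beta$. An accurate output has $\mathrm{cor}(\hat h)\ge31/32$. Lemma 9(b) gives $T=\Omega(dp/\epsilon^2)$. ∎

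**Proof of Theorem 5.** With $s$ replaced by $\infty$, condition (2) always holds. Lemma 4 and the independent copies then give the label bound.

Choose $h^\circ\in\mathcal H$ with $\max_g\mathcal E_g(h^\circ)\le\xi+\epsilon$. Where $h^\circ\mu_g\ge0$, the sampler contradicts $h^\circ$ with probability at most $\rho$, by Lemma 1(a). Elsewhere, Lemma 1(d) shows that it outputs a label with probability at most
$$\sum_{u<5\gamma_g(x)}\frac u2+\rho\le5\gamma_g(x)+\rho.$$
Hence $\mathrm{err}_g(h^\circ)\le5\xi+6\epsilon$, and Fact 1 gives $\mathrm{err}_g(\hat h)\le15\xi+19\epsilon$ for all $g\in A$.

By Lemma 3, the region $R$ contributes $O(\xi+\epsilon)$ to $\mathcal E_g(\hat h)$ for $g\in A$. For $g\notin A$, it contributes less than $4\epsilon$. Outside $R$ we have $\hat h=h^\circ$, which contributes at most $\xi+\epsilon$. A union bound over the copies gives $\mathcal E_g(\hat h)=O(\xi+\epsilon)$ for all $g$. The final claim follows because the Bayes error of every group is at most $\nu$. ∎
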